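# Random variate generation for log-concave densities with an inexact normalization constant

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A differentiable log-concave density on the line is given up to a constant factor by a black box, together with the usual three-piece hat. Its normalization constant is guaranteed to within a relative error $\eta\le 1/2$. We show that the smallest worst-case probability that an exact generator needs more than $k$ evaluations is $(\Theta(\min(\eta,k^{-2})))^k$. For $\eta$ below a small multiple of $k^{-4}$, it is $(\eta/2)^k$ up to absolute constant factors. The first of these bounds cannot be improved even on inputs for which the supplied constant happens to be correct. Adaptive rejection sampling does not attain the rate $k^{-2k}$, but a small modification of it does.

KEYWORDS AND PHRASES. Random variate generation. Log-concave densities. Lower bounds. Adaptive rejection sampling. Acceptance-complement method.

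MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 65C10. Secondary 68Q17, 41A10.

## Introduction

Let $\psi:\mathbf R\to\mathbf R$ be concave and differentiable, with maximum $\psi(0)=0$, and let $s,t>0$ satisfy $\psi(-s)=\psi(t)=-1$. We want a random variate with density $f/Z$, where

$$f=e^{\psi},\qquad Z=\int f .$$

In his paper on the generalized inverse gaussian (GIG) distribution, Devroye (2014) does this by rejection, with at most $e/(e-1)$ iterations on average and without using $Z$. For the GIG law, $Z$ involves a Bessel function. He advises against taking it from a library routine of unknown accuracy.

Doing without $Z$ has a cost. The number of iterations of the rejection method is unbounded, whereas a normalized log-concave density with known mode can be sampled in bounded time (Devroye, 2026). We determine how much of this cost is unavoidable, and how much of it an approximate value of $Z$ removes.

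## The model and the main results

An *input* is a pair $(\psi,z)$, where $z>0$ is a proposed value of $Z$. It is *$\eta$-admissible* if $|Z-z|\le\eta z$. A generator receives $z$ and the set-up data $s,t,\psi'(-s),\psi'(t)$ free of charge. It may then make *evaluations*, each of which returns $\psi(x)$ and $\psi'(x)$ at an adaptively chosen point $x$. Random numbers and all other measurable computations are free. Let $N$ be the number of evaluations, with $N=\infty$ if the generator does not halt.

A generator is *$\eta$-exact* if on every $\eta$-admissible input it halts almost surely and returns a variate with density $f/Z$. Define

$$\tau_k(\eta)=\inf_{\eta\text{-exact generators}}\ \sup_{\eta\text{-admissible inputs}}\mathbf P\{N>k\}.$$

Let $\varepsilon_k(\eta)$ be the corresponding minimax total variation error of generators that always have $N\le k$. Stopping an exact generator after $k$ evaluations shows that $\varepsilon_k(\eta)\le\tau_k(\eta)$. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

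THEOREM 1. *For all $k\ge1$ and $0\le\eta\le1/2$,*

$$\left(c\min(\eta,k^{-2})\right)^k\le\varepsilon_k(\eta)\le\tau_k(\eta)\le\left(C\min(\eta,k^{-2})\right)^k .$$

*Moreover, every $\eta$-exact generator has $\mathbf P\{N>k\}\ge(c\min(\eta,k^{-2}))^k$ on some input with $z=Z$.*

Thus a bounded number of evaluations suffices only when $\eta=0$. For any fixed $\eta>0$, however small, the least deadline $k$ that can be met with probability $1-\delta$ is

$$\left(\frac12+o(1)\right)\frac{\log(1/\delta)}{\log\log(1/\delta)},\qquad\delta\downarrow0. \tag{1}$$

The last assertion of the theorem gives a precise form to Devroye's advice. A generator that must remain exact whatever the quality of $z$ is in particular $1/2$-exact. Up to a factor $C^k$, its worst-case tail is no better than that of a generator that ignores $z$, even if we only count inputs on which $z$ is correct.

For small $\eta$ we also obtain the base of the exponential.

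THEOREM 2. *If $k\ge1$ and $0<\eta\le c/k^2$, then*

$$c\,e^{-Ck^2\sqrt\eta}\,(\eta/2)^k\le\varepsilon_k(\eta)\le\tau_k(\eta)\le C(\eta/2)^k .$$

Hence $\tau_k(\eta)^{1/k}\sim\eta/2$ when $k\to\infty$ and $\eta k^2\to0$. For $\eta\le c/k^4$, the two bounds differ by an absolute factor.

## History

Devroye (1984) gave a universal rejection method for normalized log-concave densities. His bounded-time generator of 2026 is based on the acceptance-complement method of Kronmal and Peterson (1981). Greaves (2026) showed for the gamma law that the reciprocal normalization constant in that method can be replaced by a bounded unbiased estimate. Our first generator uses this idea, with a slightly biased estimate obtained from the black box.

Adaptive rejection sampling is due to Gilks and Wild (1992). Achddou, Lam-Weil, Carpentier and Blanchard (2019) give minimax bounds on the number of rejections of adaptive rejection methods for Hölder densities. Chewi, Gerber, Lu, Le Gouic and Rigollet (2022) show that, at fixed accuracy, a univariate strongly log-concave density with condition number $\kappa$ requires $\Theta(\log\log\kappa)$ evaluations. That is the cost of building a hat, which is free here.

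The closest result known to us is that of Vence-Nogueira (2026). For Lipschitz tilts of a gaussian measure, he finds that the optimal dimension-free deterministic budget for error $\delta$ is $\Theta(\log(1/\delta))$, even for smooth strongly log-concave targets. On the line, rejection from a fixed hat gives the same order. By (1), that order is not optimal there. We know of no earlier bounds in terms of the tolerance $\eta$.

Our lower bounds use the polynomial method and symmetrization (Minsky and Papert, 1969; Nisan and Szegedy, 1994). The way in which the Coppersmith–Rivlin inequality is combined with Chebyshev polynomials is taken from Buhrman, Cleve, de Wolf and Zalka (1999). The standard facts that we use about the Chebyshev polynomials $T_k$, including Markov's inequality for derivatives, are in Rivlin (1990).

## The design of a generator that uses an approximate constant

Let $\chi$ be the minimum of $1$ and the exponentials of the tangents to $\psi$ at $-s$ and $t$. Let $r(x)$ be $e^{x/s}$ on $[-s,0]$, $e^{-x/t}$ on $[0,t]$, and zero elsewhere. As in the proof of Theorem 1 of Devroye (2014), concavity and direct integration give

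$$r\le f\le\chi,\qquad\int\chi=s+t,\qquad\int r=(1-1/e)(s+t).$$

In this section and the next, we rescale the $x$-axis, and $z$ with it, so that $s+t=e$. Then $e-1\le Z\le e$, and the region between $r$ and $\chi$ has area one. Write $\rho=r/(e-1)$, which is a density.

A *trial* draws $(X,Y)$ uniformly from that region and uses one evaluation to compute $B=\mathbf 1_{[Y\le f(X)]}$. Thus

$$\mathbf P\{B=1,\ X\in dx\}=(f(x)-r(x))\,dx,\qquad \mathbf E\{e-1+B\}=Z .$$

We estimate $1/Z$ by the classical Chebyshev iteration, replacing $Z$ at each step by a fresh copy of $e-1+B$. A rarely used correction step removes the bias. Put $\delta=1/T_k(1/\eta)$, with $\delta=0$ if $\eta=0$, and assume that $\delta\le1/10$.

> **[Generator for tolerance $\eta$ and deadline $k$]**
>
> **[Set-up]**
>
> Write $I=[z(1-\eta),z(1+\eta)]\cap[e-1,e]$ as $[z'(1-\eta'),z'(1+\eta')]$.
>
> Set $z_j=z'\left(1+\eta'\cos\frac{(2j-1)\pi}{2k}\right)$ for $1\le j\le k$.
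>
> Define $D(v)=\prod_{j=1}^k(1-v/z_j)$ and $q(v)=(1+2\delta)(1-D(v))$.
>
> **[Generation]**
>
> With probability $4\delta$, go to [Correction].
>
> Set $W=1/z_1$.
>
> For $j=2,\dots,k$, make a trial and replace $W$ by $\big(1+(z_j-(e-1)-B)W\big)/z_j$.
>
> Make one more trial, and generate $U$ uniformly on $[0,1]$.
>
> If $B=1$ and $U\le(1+2\delta)W$, return $X$. Otherwise return a variate with density $\rho$.
>
> **[Correction]**
>
> Toss a coin with success probability $g(Z)=(1-4\delta)(q(Z)-1)/(4\delta)$, as explained below.
>
> On success, return a variate with density $\rho$.
>
> On failure, return a variate obtained by ordinary rejection from $\chi$.

THEOREM 3. *This generator is $\eta$-exact, and $\mathbf P\{N>k\}\le4\delta$ on admissible inputs. Consequently, for all $k\ge1$ and $0\le\eta\le1/2$,*

$$\tau_k(\eta)\le\frac{10}{T_k(1/\eta)}\le10\,\eta^k .$$

PROOF. Let $W_j$ be the value of $W$ after step $j$. If $0\le W_{j-1}\le1$, then, since $e-1\le z_j\le e$,

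$$0\le W_j\le\frac{1+z_j-(e-1)}{z_j}\le\frac2e .$$

Also $W_1\le1/(e-1)<2/e$. Hence $0\le(1+2\delta)W_k\le1$.

By the independence of the trials,

$$1-Z\,\mathbf EW_j=(1-Z/z_j)(1-Z\,\mathbf EW_{j-1}),$$

so $\mathbf EW_k=(1-D(Z))/Z$. Given that the correction step is not entered, the output therefore has density

$$\frac{q(Z)}Z(f-r)+\left(1-\frac{q(Z)}Z\big(Z-(e-1)\big)\right)\rho=q(Z)\frac fZ-(q(Z)-1)\rho. \tag{2}$$

If $\eta=0$, then $q(Z)=1$ and we are done. Assume that $\eta>0$.

The ratio of the endpoints of $I$ is at most $(1+\eta)/(1-\eta)$, so $\eta'\le\eta$. If $\eta'>0$, comparing zeros and values at $v=0$ gives

$$D(v)=T_k\!\left(\frac{z'-v}{z'\eta'}\right)\Big/\,T_k(1/\eta').$$

Thus $|D|\le\delta$ on $I$, and this is also true if $\eta'=0$. It follows that on $I$ we have $0.8\,\delta\le q-1\le3.2\,\delta$ and $0.12\le g\le0.8$.

The coin is produced by a Bernoulli factory (Keane and O'Brien, 1994). We use the following theorem of Nacu and Peres (2005). If $h$ is real analytic on a closed subinterval of $(0,1)$, with values in $(0,1)$, then a coin with probability $h(p)$ can be simulated exactly from independent coins with unknown probability $p$ in that interval, using finitely many tosses on average. Here $g$ is a polynomial. Choosing at random between a trial and a fair coin gives a coin with probability $p=1/4+(Z-e+1)/2\in[1/4,3/4]$, so the theorem applies.

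The correction step thus returns a variate with density $g(Z)\rho+(1-g(Z))f/Z$. Mix this with (2), using the weights $4\delta$ and $1-4\delta$. The terms in $\rho$ cancel, and $f/Z$ remains. Outside the correction step, exactly $k$ evaluations are made.

Finally, the bound $\tau_k(\eta)\le10\delta$ is trivial if $\delta>1/10$, and $T_k(x)\ge x^k$ for $x\ge1$. $\square$

## The design of a generator that uses no constant

Adaptive rejection sampling lowers the hat after every rejection. It makes slow progress where $\psi$ falls very steeply, so we add occasional bisections.

*Trimming of order $n$* is the following procedure. Put $L=1+2\log n$, and let $a>0$ solve $\psi(a)=-L$. By concavity, $t\le a\le Lt$. Evaluate at $Lt$, and bisect $[0,Lt]$ until $a$ is bracketed by an interval of length at most $t/n^2$. Do the same to the left of the origin, with $s$ in place of $t$. This takes $O(\log n)$ evaluations.

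> **[Adaptive rejection with trimming]**
>
> At all times, the hat is the minimum of $\chi$ and the exponentials of the tangents to $\psi$ at all points evaluated so far.
>
> For $j=1,2,\dots$ do the following.
>
> - If $j\in\{64,128,256,\dots\}$, perform a trimming of order $j$.
> - Draw a candidate $(X,Y)$ uniformly from the region under the hat.
> - Evaluate at $X$. If $Y\le f(X)$, return $X$.

THEOREM 4. *This generator is exact for every $\psi$, and $\mathbf P\{N>k\}\le(C/k^2)^k$ for all $k\ge1$.*

The proof rests on a deterministic fact: all but a few of the rejected candidates lie in a small set.

LEMMA 1. *For each $n\in\{64,128,\dots\}$ there is a set $S_n\subset\mathbf R^2$, depending only on $\psi$ and $n$ and of area at most $C/n^2$, such that in any run at most $6n$ rejected candidates lie outside $S_n$.*

PROOF. There are $n-1$ candidates before the trimming of order $n$. It suffices to allow $2n+1$ later exceptions on each side of the origin. Consider $x\ge0$, and rescale so that $t=1$. Undoing this multiplies areas by at most $e$.

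Put $V=-\psi$ and $u(x)=x+V(x)$. Convexity and $V(1)=1$ give $V(x)\ge x-1$. Hence $u\le2V+1$ and $f\le e^{(1-u)/2}$. The functions

$$\alpha=e^{-u/6},\qquad\beta=(u')^{-1/3}$$

are continuous and nonincreasing, and equal $1$ at the origin. On $[0,a]$ we have $u\le3+4\log n$, so

$$\alpha\ge e^{-1/2}n^{-2/3}\ge2/n .$$

Let $a'$ be the largest $x\le a$ with $\beta(x)\ge2/n$. We treat three ranges of $x$.

(i) *The range $x>a$.* Trimming has evaluated a point of $[a,a+n^{-2}]$. At that point $\psi\le-L$ and $\psi'\le-1$. From then on, the hat is at most $1$ on $[a,a+n^{-2}]$ and at most $\exp(-L-(x-a-n^{-2}))$ beyond. Put the region under these bounds in $S_n$. Its area is at most $2/n^2$.

(ii) *The range $a'<x\le a$.* Here $u'>(n/2)^3$, so

$$a-a'\le(3+4\log n)(2/n)^3\le C/n^2 .$$

Put $(a',a]\times[0,1]$ in $S_n$.

(iii) *The range $0\le x\le a'$.* Divide it into cells on which both $\lfloor n\alpha\rfloor$ and $\lfloor n\beta\rfloor$ are constant. By monotonicity, the cells are intervals and there are at most $2n+1$ of them. Within a cell, $\alpha$ and $\beta$ vary by at most $1/n$, and hence by a factor of at most $3/2$.

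Let $x$ and $x_1$ lie in the same cell, and write $\alpha,\beta$ for the values at $x$. From $u=-6\log\alpha$ and $1+V'=u'=\beta^{-3}$ we obtain

$$|u(x)-u(x_1)|\le\frac C{n\alpha},\qquad|x-x_1|\le\frac{C\beta^3}{n\alpha},\qquad|V'(x)-V'(x_1)|\le\frac C{n\beta^4}.$$

At $x$, the tangent to $\psi$ at $x_1$ exceeds $\psi(x)$ by at most

$$|x-x_1|\,|V'(x)-V'(x_1)|\le\frac C{n^2\alpha\beta}.$$

This quantity is bounded, because $\alpha,\beta\ge2/n$. So after the first rejection in a cell, all further rejected candidates in that cell lie in the band

$$f(x)<y\le f(x)\left(1+\frac C{n^2\alpha(x)\beta(x)}\right).$$

Put this band in $S_n$. Since $1/\beta\le u'$, its area is at most

$$\frac C{n^2}\int_0^\infty e^{(1-u)/2}\,e^{u/6}\,u'\,dx\le\frac C{n^2}.$$

The only exceptions are the first rejections in the cells. $\square$

PROOF OF THEOREM 4. Given the past, each candidate is accepted with probability at least $1-1/e$, and an accepted candidate has abscissa with density $f/Z$. So the generator is exact.

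Fix $j\ge64$, and let $n^*$ be the largest power of two not exceeding $j$. For a point $\xi$ under $\chi$, let $\ell(\xi)$ be the least $n\in\{64,128,\dots,n^*\}$ with $\xi\notin S_n$. Put $\ell(\xi)=n^*$ if there is no such $n$.

The set $\{\ell=n\}$ has area at most $C/n^2$. Indeed, it lies in $S_{n/2}$ if $n>64$, and its area is at most $e$ if $n=64$. Summing over powers of two gives

$$\int\ell^3\le Cj .$$

Suppose that the first $j$ candidates $\xi_1,\dots,\xi_j$ are all rejected. For each $n$, at most $6n$ of them have $\ell\le n$. This follows from Lemma 1 if $n<n^*$, and from $j<2n^*$ if $n=n^*$. The $i$-th smallest of the numbers $\ell(\xi_1),\dots,\ell(\xi_j)$ is therefore at least $i/6$, and

$$\prod_{i=1}^j\ell(\xi_i)\ge\frac{j!}{6^j}\ge\left(\frac j{6e}\right)^j .$$

Every hat has area at least $Z>1$. So each candidate has conditional density at most $1$ given the past, and

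$$\mathbf P\{\text{the first }j\text{ candidates are rejected}\}\le\left(\frac{6e}j\right)^{3j}\left(\int\ell^3\right)^j\le\left(\frac C{j^2}\right)^j .$$

The first $j$ iterations use at most $j+C\log^2j$ evaluations. For large $k$, take $j=k-\lceil C\log^2k\rceil$. Then

$$j^{-2j}\le k^{-2k}e^{O(\log^3k)},$$

which proves the bound. Bounded values of $k$ are covered by increasing $C$. $\square$

Theorems 3 and 4 give the upper bound in Theorem 1. The upper bound in Theorem 2 follows from Theorem 3 and

$$T_k(1/\eta)\ge\frac12\left(\frac{1+\sqrt{1-\eta^2}}\eta\right)^k\ge\frac12\left(\frac2\eta\right)^k\left(1-\frac{k\eta^2}2\right).$$

## The lower bounds

We perturb $e^{-x^2}$. Thus $s=t=1$, and we take $z=\sqrt\pi$ throughout.

Fix a smooth density $\varphi$ with compact support in $(0,1)$. For an interval $J\subset[-1,1]$ of length $h$, let $\varphi_J$ be this density shifted and rescaled to $J$. If $|w|\le c_0h^3$, then $w\varphi_J$ and its first two derivatives are uniformly $O(c_0)$. We can therefore fix an absolute constant $c_0\in(0,1)$ such that $e^{-x^2}+w\varphi_J(x)$ is always positive and its logarithm has second derivative in $[-3,-1]$. Put $b=c_0/8$ and $c_1=c_0/z$.

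Let $A=(-1,-1/2)$ and $A'=(-1/2,0)$, and divide $(0,1)$ into equal intervals $J_1,\dots,J_m$. Let $0<\gamma\le c_1/m^2$. For each point $(\sigma,y_1,\dots,y_m)$ of the cube $\{-1,1\}^{m+1}$, define

$$f_{\sigma,y}(x)=e^{-x^2}+\sigma b\,(\varphi_A(x)-\varphi_{A'}(x))+\frac{\gamma z}m\sum_{i=1}^my_i\,\varphi_{J_i}(x).$$

All these functions are log-concave. They agree near $-1$, $0$ and $1$, so they have the same set-up data. Their integrals are

$$Z=z(1+\gamma\bar y),\qquad\bar y=\frac1m\sum_{i=1}^m y_i\in\Gamma_m\stackrel{\rm def}=\left\{-1+\frac{2i}m:0\le i\le m\right\}.$$

Changing $\sigma$ from $-1$ to $1$ increases the probability of $A$ by exactly $2b/Z$. A generator must therefore reproduce a reciprocal. The next lemma shows that in $k$ evaluations it can only produce a polynomial.

Fix a generator, with output $X$. For $v\in\Gamma_m$, let $G_k(v)$ be the average, over all $y$ with $\bar y=v$, of

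$$\frac z{2b}\Big(\mathbf P_{1,y}\{N\le k,\ X\in A\}-\mathbf P_{-1,y}\{N\le k,\ X\in A\}\Big).$$

LEMMA 2. (i) *$G_k$ agrees on $\Gamma_m$ with a polynomial of degree at most $k-1$.*

(ii) *If $m$ is even and $m\ge4k$, then*

$$\max_{\sigma,y}\mathbf P_{\sigma,y}\{N>k\}\le4^k\max_{\sigma,\,y:\ \bar y=0}\mathbf P_{\sigma,y}\{N>k\}.$$

PROOF. The answer to an evaluation at a given point depends on at most one coordinate of $(\sigma,y)$. Once the random numbers are fixed, the run up to the request for evaluation $k+1$ is therefore described by a decision tree of depth at most $k$. Each leaf is a subcube obtained by fixing at most $k$ coordinates. Average over the random numbers. Both $\mathbf P_{\sigma,y}\{N\le k,X\in A\}$ and $\mathbf P_{\sigma,y}\{N>k\}$ are then nonnegative linear combinations of indicators of such subcubes.

In particular, the first is a multilinear polynomial of degree at most $k$. Its coefficient of $\sigma$ has degree at most $k-1$ in $y$. Expand this coefficient in the variables $(1+y_i)/2$. The average of a product of $d$ distinct such variables, over all $y$ with exactly $n$ positive coordinates, is $\binom nd/\binom md$. This is a polynomial of degree $d$ in $n=m(1+v)/2$, which proves (i).

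For (ii), choose $(\sigma,y)$ uniformly subject to $\bar y=0$. Given fewer than $k$ coordinates, any other coordinate takes either value with probability at least $(m/2-k)/m\ge1/4$. So each of our subcubes has probability at least $4^{-k}$. The mean of $\mathbf P_{\sigma,y}\{N>k\}$ is thus at least $4^{-k}$ times the sum of the coefficients in its representation. That sum is at least its maximum over the cube. $\square$

Now suppose that on the admissible members of our family, either the generator is exact and $\mathbf P\{N>k\}\le\varepsilon$, or it has $N\le k$ and total variation error at most $\varepsilon$. In both cases, $\mathbf P\{N\le k,X\in A\}$ is within $\varepsilon$ of the true probability of $A$. Hence

$$\left|G_k(v)-\frac1{1+\gamma v}\right|\le\frac{z\varepsilon}b\qquad\text{for all }v\in\Gamma_m\text{ with }\gamma|v|\le\eta. \tag{3}$$

If $\gamma\le\eta$, this holds on all of $\Gamma_m$. The polynomial $P(v)=1-(1+\gamma v)G_k(v)$ then satisfies

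$$\deg P\le k,\qquad P(-1/\gamma)=1,\qquad\max_{\Gamma_m}|P|\le2z\varepsilon/b. \tag{4}$$

PROOF OF THEOREM 1. Only the lower bounds remain, and we may assume that $\eta>0$. Take $m=4k$ and $\gamma=\min(\eta,c_1/m^2)$. The points $-1+2i/k$, $0\le i\le k$, belong to $\Gamma_m$ and lie within $2/\gamma$ of $-1/\gamma$. Lagrange interpolation at these points and (4) give

$$1\le\frac{2z\varepsilon}b\sum_{i=0}^k\frac{(2/\gamma)^k}{(2/k)^k\,i!\,(k-i)!}=\frac{2z\varepsilon}b\cdot\frac{(2k/\gamma)^k}{k!}\le\frac{2z\varepsilon}b\left(\frac{2e}\gamma\right)^k .$$

Therefore $\varepsilon\ge(c\min(\eta,k^{-2}))^k$. This proves the bound on $\varepsilon_k(\eta)$.

For an $\eta$-exact generator, it gives the same bound on $\max_{\sigma,y}\mathbf P_{\sigma,y}\{N>k\}$. By Lemma 2(ii), the bound holds with $c/4$ in place of $c$ at some point with $\bar y=0$. There $Z=z$. $\square$

PROOF OF THEOREM 2. Take $\gamma=\eta$ and $m=\lfloor\sqrt{c_1/\eta}\rfloor$. If $\eta\le c_1/(16k^2)$, then $m\ge4k$.

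Coppersmith and Rivlin (1992) proved that in this range every polynomial $P$ of degree at most $k$ satisfies

$$\max_{[-1,1]}|P|\le Ce^{Ck^2/m}\max_{\Gamma_m}|P| .$$

By the extremal property of the Chebyshev polynomials,

$$|P(-1/\eta)|\le T_k(1/\eta)\max_{[-1,1]}|P|,$$

and $T_k(1/\eta)\le(2/\eta)^k$. Together with (4), these inequalities yield

$$1\le C\varepsilon\,e^{Ck^2\sqrt\eta}\,(2/\eta)^k.\qquad\square$$

## Discussion

The densities used in the lower bounds are infinitely differentiable, with $-3\le\psi''\le-1$. The proofs are unchanged if an evaluation returns all derivatives of $\psi$. They do depend on the black box, and say nothing about a program that exploits the formula for one family, such as the GIG.

A guarantee on $z$ is needed only for exactness. In our first generator, put $\delta=0$, and let every $z_j$ be the point of $[e-1,e]$ nearest to $z$. By (2), the total variation error after $k$ evaluations is at most $|1-Z/z|^k$. An approximate generator thus profits from the actual accuracy of $z$. By Theorem 1, an exact generator profits in the worst case only from the guaranteed accuracy.

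The generator of Theorem 4 serves all deadlines at once, while that of Theorem 3 is tuned to one deadline. The tuning cannot be avoided.

THEOREM 5. *Fix $j\ge1$ and $K\ge1$. There is a constant $c'=c'(j,K)>0$ such that the following holds for all sufficiently small $\eta>0$. If an $\eta$-exact generator has $\mathbf P\{N>j\}\le K\eta^j$ on all admissible inputs, then on some admissible input*

$$\mathbf P\{N>c'\eta^{-1/6}\}\ge c'\eta^j .$$

PROOF. Let $m$ be the least even integer with $m^3\ge2jc_1/\eta$. Put $\gamma=c_1/m^2$ and $k=\lfloor c'\eta^{-1/6}\rfloor$. By taking $c'$ small, we make $2k^2/m$ as small as we wish, and in particular at most $1$. For small $\eta$ we have $k\ge j$ and $m\ge4j$.

Let $\varepsilon$ be the largest value of $\mathbf P\{N>k\}$ over the admissible members of our family. Inequality (3) applies at the points $v_i=2i/m$, $0\le i\le j$. Let $\Delta^j$ denote the $j$-th difference over these points. Then

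$$\left|\Delta^j\frac1{1+\gamma v}\right|=\frac{j!\,(2\gamma/m)^j}{\prod_{i=0}^j(1+\gamma v_i)}\ge d_j\eta^j,$$

where $d_j>0$ depends only on $j$.

By Lemma 2(ii), $\mathbf P\{N>j\}\le4^jK\eta^j$ on the whole cube, including its inadmissible points. So the polynomial $H=G_k-G_j$ is bounded on $\Gamma_m$ by

$$M=\frac z{2b}\,4^jK\eta^j .$$

Every point of $[-1,1]$ is within $1/m$ of $\Gamma_m$. Markov's inequality $\|H'\|\le k^2\|H\|$ for the supremum norm on $[-1,1]$ gives $\|H\|\le M+\|H\|/2$, so $\|H\|\le2M$. Since $\deg G_j<j$, applying Markov's inequality $j$ times gives

$$|\Delta^jG_k|=|\Delta^jH|\le2M(2k^2/m)^j\le d_j\eta^j/2$$

if $c'$ is small enough. Now (3) implies that $2^jz\varepsilon/b\ge d_j\eta^j/2$. Decreasing $c'$ if necessary completes the proof. $\square$

## An example: adaptive rejection without trimming

Without trimming, the generator of Theorem 4 is the method of Gilks and Wild, started from the hat $\chi$. Its worst-case tail is much heavier.

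THEOREM 6. *For adaptive rejection sampling started from $\chi$, with or without a squeeze step, $\sup_\psi\mathbf P\{N>k\}\ge(c/k)^k$ for all $k\ge1$.*

PROOF. For $M\ge2$, let

$$\psi_M(x)=-x^2-\max(x-1,0)^M .$$

Then $s=t=1$, every hat has area at most $2$, and $\chi(x)=e^{1-2x}>e^{-5}$ on $(2,3)$.

Fix $3>x_1>\dots>x_{k+1}>2$ and heights $y_i\in(0,e^{-5})$. As $M\to\infty$, we have $e^{\psi_M(x_i)}\to0$. For $i<l$, the tangent to $\psi_M$ at $x_i$ takes at $x_l$ a value of at least

$$-x_l^2+(x_i-1)^{M-1}\big(M(x_i-x_l)-(x_i-1)\big),$$

which tends to $+\infty$. So for large $M$, each point $(x_l,y_l)$ lies above the graph of $e^{\psi_M}$ and under the hat formed from its predecessors.

These sequences of points fill a set of volume $e^{-5(k+1)}/(k+1)!$. Each candidate has conditional density at least $1/2$ under the current hat. By Fatou's lemma,

$$\liminf_{M\to\infty}\mathbf P\{\text{the first }k+1\text{ candidates are rejected}\}\ge\frac{(2e^5)^{-(k+1)}}{(k+1)!}.$$

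Every rejection costs an evaluation, and the bound follows. $\square$

To finish with probability $1-\delta$ on every $\psi$, adaptive rejection sampling therefore needs a deadline of at least $(1-o(1))\log(1/\delta)/\log\log(1/\delta)$. This is twice the optimal value (1), which trimming attains.
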